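\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\Prob}{\mathfrak{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sec}{\mathrm{Sec}}
\DeclareMathOperator{\proj}{proj}

\title{Non-zero-sum Bermudan Dynkin games\\ without a reference measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textit{Abstract:} We consider non-zero-sum Dynkin games with pure Bermudan strategies and bounded Borel pay-offs, in which each agent uses a worst-case expectation over possibly mutually singular priors. Under an upper semicontinuity condition at the horizon, we construct a Nash equilibrium point. In contrast, all games with $n\geq 2$ periods have a universally measurable subgame-perfect equilibrium if and only if the measurable section theorem holds for $\Sigma^1_{n-1}$ sets. For three periods this is independent of ZFC, and for four it has the consistency strength of an inaccessible cardinal. Under the axiom of constructibility, every non-dominated analytic set of priors gives a game with no subgame-perfect equilibrium, and in an uncertain volatility model such a game can have smooth pay-offs.

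\section{Introduction}

Nash equilibria of non-zero-sum Dynkin games are often obtained from a recursion of optimal stopping problems (cf.\ \cite{HZ} for linear expectations and \cite{GQ} for evaluations induced by backward SDEs). Grigorova, Quenez and Yuan \cite{GQY} carry out this recursion for Bermudan strategies and axiomatically defined non-linear evaluations. Their evaluations act on $L^p(P)$ for a fixed probability $P$. This excludes worst-case expectations over \emph{non-dominated} priors, which arise under volatility uncertainty. For these there is a theory of optimal stopping and of zero-sum games (cf., e.g., \cite{NZ} and \cite{BY}), but we know of no general result on non-zero-sum Dynkin games.

The measure $P$ seems to serve in \cite{GQY} only to fix null sets and integrability. We ask what happens when it is removed. We use the framework of \cite{BN}, with bounded Borel pay-offs, analytic sets of priors and universally measurable pure strategies. The answer has four parts.
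\begin{enumerate}
\item A Nash equilibrium point still exists under the condition at the horizon used in \cite{GQY}. Any number of agents is allowed, and no order condition on the pay-offs or compactness of the priors is needed (Theorem \ref{th1}).
\item Backward induction cannot be justified in ZFC. For $n\ge2$, all $n$-period games have a subgame-perfect equilibrium exactly when the measurable section theorem holds at level $n-1$ of the projective hierarchy. Bermudan grids with a finite but scenario-dependent number of dates correspond in the same way to the $\sigma$-projective sets (Theorem \ref{th2}).
\item For a fixed analytic set of one-period priors and finite grids, the dividing line is exactly the existence of a reference measure. Without one, both subgame perfection and the recursion of \cite{GQY} force stopping regions of arbitrarily high projective complexity (Theorem \ref{th3}).
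\item In an uncertain volatility model, the obstruction to subgame perfection persists for $C^\infty$ pay-offs and a convex compact set of priors (Theorem \ref{th4}).
\end{enumerate}
The obstruction comes from the interaction of the agents. An infimum over priors acts as a projection, and the recursion for a single value function preserves lower semianalyticity. With two agents, one may wish to stop precisely when the other might \emph{not} stop. A complement is then taken between successive projections.

The closest earlier results are the following. Nutz and van Handel \cite[Section 5]{NvH} show that conditional $G$-expectations do not preserve Borel measurability, and discuss the obstacles to going beyond semianalytic functions. Carassus and Ferhoune \cite{CF} use projective determinacy as a \emph{sufficient} condition for robust dynamic programming with one agent. Levy \cite{Le} proves that the existence of measurable equilibrium selections for parametrised families of games is independent of ZFC. Here the agents have two actions per date in a single game, and we identify the necessary and sufficient hypothesis for each number of periods. This hypothesis goes back to Solovay \cite{So} and is studied level by level in \cite{MS}. Theorem \ref{th1} adapts the threat construction of Mertens and Neyman (cf.\ \cite{Me}, and \cite{Zh} for linear stopping games). Theorem \ref{th4} uses a discontinuity caused by merging atoms, as in \cite{HRR} and \cite{LM}.

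Section \ref{sec2} describes the strategies, the evaluations and the section property. Section \ref{sec3} contains the results and their proofs. Three measure-theoretic tools are proved in the Appendix.

\section{The framework}\label{sec2}

We work in ZFC. We write u.m.\ for universally measurable, and $\Prob(E)$ for the Borel probabilities on a Polish space $E$, with the weak topology. A function $g$ is lower semianalytic (l.s.a.) if all the sets $\{g<r\}$ are analytic. The symbol $\proj$ denotes the projection which deletes the last factor.

Let $E_1,E_2,\dots$ be non-empty Polish spaces and $\Omega=\prod_{k\geq1}E_k$. We set $\omega^k=(\omega_1,\dots,\omega_k)$ and $H_k=E_1\times\dots\times E_k$, with $H_0=\{\emptyset\}$. The disjoint union $H$ of the $H_k$ is the set of histories, and $|h|$ is the length of $h$. The $\sigma$-algebra $\cf_k$ consists of the sets $\{\omega^k\in B\}$ with $B$ u.m. Functions on $H_k$ are also viewed as functions on $\Omega$.

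A \emph{Bermudan grid} is a sequence of Borel functions $\theta_k:H_k\to[0,T]$ with $\theta_0=0<T$ which increases to $T$, strictly as long as it is below $T$. The coordinate $\omega_k$ is the information received between $\theta_{k-1}$ and $\theta_k$. The number of periods is
\[
\kappa=\inf\{k:\theta_k=T\}\in\{1,2,\dots,\infty\}.
\]
Conditions such as $\kappa\le n$ or $\kappa<\infty$ are meant for every $\omega$. A history $h$ is \emph{terminal} if $\kappa\le|h|$ on it. A \emph{stopping index} is a map $\tau:\Omega\to\N\cup\{\infty\}$ with $\{\tau=k\}\in\cf_k$ for all $k$. It represents the Bermudan strategy $\theta_\tau$, where $\theta_\infty=T$. Every Borel stopping index $\kappa\geq1$ comes from a grid (take $\theta_k=T(1-2^{-k})$ for $k<\kappa$), so we shall only specify $\kappa$.

Agent $i$ has non-empty sets of priors $\cp^i(h)\subset\Prob(E_{|h|+1})$, whose graph over each $H_k$ is analytic. A \emph{selector} for agent $i$ is a u.m.\ map $p$ with $p(h)\in\cp^i(h)$ for all $h$. Selectors exist by the Jankov--von Neumann theorem. Let $P^p_h$ be the law on $\Omega$ which starts from $h$ and has transitions $p$, and let $\E^p_h$ be its expectation. For bounded u.m.\ functions $f$ on $\Omega$ and $g$ on $H_{|h|+1}$, we set
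\[
\rho^i_h[f]=\inf_p\E^p_h[f],\qquad
\ce^ig(h)=\inf_{q\in\cp^i(h)}\int g(h,e)\,q(de).
\]

We use the (boldface) projective classes, cf.\ \cite{Ke}. Here $\Pi^1_0$ denotes the Borel sets, $\Sigma^1_{m+1}$ the projections of $\Pi^1_m$ sets, and $\Pi^1_{m+1}$ their complements. The class $\Sigma^1_\infty$ of \emph{$\sigma$-projective} sets is the smallest class of subsets of Polish spaces which contains the Borel sets and is closed under complements, countable unions, Borel preimages and projections.

\begin{definition}
For $1\le m\le\infty$, the \emph{section property} $\Sec(m)$ is the following assertion. For all Polish $Z,Z'$, all $\mu\in\Prob(Z)$ and every $\Sigma^1_m$ set $A\subset Z\times Z'$, there are a Borel set $B\subset Z$ and a Borel map $B\to Z'$ with graph contained in $A$, such that $(\proj A)\setminus B$ is $\mu$-null.
\end{definition}

Taking for $Z'$ a point, we see that $\Sec(m)$ makes all $\Sigma^1_m$ sets u.m. We shall use the following known facts. They pass from Lebesgue measure to arbitrary $(Z,\mu)$ by the isomorphism theorem for measures.
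\begin{itemize}
\item[(S1)] $\Sec(1)$ holds, by the Jankov--von Neumann theorem.
\item[(S2)] By Kond\^o's uniformisation theorem, $\Sec(2)$ is equivalent to the Lebesgue measurability of all $\Sigma^1_2$ sets. This fails under the axiom of constructibility $\mathsf{V=L}$, and holds under Martin's axiom with $2^{\aleph_0}>\aleph_1$ (cf.\ \cite[Chapters 25, 26]{Je}).
\item[(S3)] If all $\Sigma^1_3$ sets are Lebesgue measurable, then $\aleph_1$ is inaccessible in $\mathsf L$ \cite{Sh}.
\item[(S4)] If ZFC with an inaccessible cardinal is consistent, then so is ZFC with $\Sec(\infty)$. Indeed, in the model of \cite[Theorem 2]{So}, measurability and almost everywhere Borel selection hold for all sets definable from a countable sequence of ordinals.
\end{itemize}

\section{The game problem}\label{sec3}

There are $N$ agents. If they play the stopping indices $\tau_1,\dots,\tau_N$, the game ends at $\zeta=\min_j\tau_j$, and the smallest $j$ with $\tau_j=\zeta$ is \emph{responsible} for stopping. The pay-off $I^i(\tau_1,\dots,\tau_N)$ of agent $i$ is $R^{ij}_\zeta$ if $\zeta<\infty$, and $\xi^i$ otherwise. Here $R^{ij}_k:H_k\to\R$ and $\xi^i:\Omega\to\R$. We write $X^i=R^{ii}$ and, when $N=2$, $Y^i=R^{i,3-i}$. The assumptions of \cite{GQY} take the following form.
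\begin{itemize}
\item[(A1)] $N=2$ and $X^i\le Y^i$ for $i=1,2$.
\item[(A2)] $R^{ij}_k=\xi^i$ on $\{\kappa\le k\}$.
\item[(A3)] All pay-offs are Borel and bounded by a common constant.
\item[(A4)] $\limsup_kX^i_k\le\xi^i$ on $\Omega$, for all $i$.
\end{itemize}
By a \emph{game} we always mean one satisfying (A2) and (A3). Condition (A4) is automatic when $\kappa<\infty$. Condition (A1) is not needed for our existence results, but all our counterexamples satisfy it.

\begin{definition}
Stopping indices $\tau_1,\dots,\tau_N\geq|h|$ form a \emph{Nash equilibrium point at $h$} if no agent $i$ can increase $\rho^i_h[I^i]$ by replacing $\tau_i$ with another stopping index $\geq|h|$. We omit ``at $h$'' when $h=\emptyset$.

A \emph{subgame-perfect equilibrium} (SPE) is a family $D^1,\dots,D^N$ of u.m.\ sets of non-terminal histories such that, for every $h$, the indices $\inf\{k\geq|h|:\omega^k\in D^i\}$ form a Nash equilibrium point at $h$. It is \emph{Borel} if the sets $D^i$ are Borel.
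\end{definition}

Under (A1), the recursion of \cite{HZ,GQY} reads as follows. Start from $\tau^{(1)}=\tau^{(2)}=\kappa$. For $j\geq3$, let $i\in\{1,2\}$ have the parity of $j$, and let $\sigma=\tau^{(j-1)}$. On $\{k<\sigma\}$ set
\begin{equation}\label{eq:rec}
V_k=\sup_{\tau\geq k}\rho^i_{\omega^k}\big[X^i_\tau\one_{\{\tau<\sigma\}}+Y^i_\sigma\one_{\{\sigma\le\tau\}}\big],
\end{equation}
with $Y^i_\infty=\xi^i$. Let $\tilde\tau=\sigma\wedge\inf\{k<\sigma:V_k=X^i_k\}$. Then $\tau^{(j)}$ equals $\tilde\tau\wedge\tau^{(j-2)}$ where this is less than $\sigma$, and $\tau^{(j-2)}$ elsewhere. We say that the recursion \emph{breaks down} if some $\tau^{(j)}$ is not a stopping index.

\begin{theorem}\label{th1}
Every game satisfying (A4) has a Nash equilibrium point.
\end{theorem}

\begin{theorem}\label{th2}
i) Let $n\geq2$. Every game with $\kappa\le n$ has an SPE if and only if $\Sec(n-1)$ holds.

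ii) Every game with $\kappa<\infty$ has an SPE if and only if $\Sec(\infty)$ holds.

Both equivalences remain true for the class of games satisfying (A1) in which the two agents have the same priors.
\end{theorem}

Let $E$ be Polish and let $\cp\subset\Prob(E)$ be non-empty and analytic. A \emph{$\cp$-game} is a game with $E_k=E$ and $\cp^i(h)=\cp$ for all $k,i,h$. The set $\cp$ is \emph{dominated} if all its elements are absolutely continuous with respect to one probability. A non-dominated example is the set of laws of continuous martingales with volatility in a non-degenerate compact interval, which defines the $G$-expectation (cf.\ \cite{NvH}).

\begin{theorem}\label{th3}
i) If $\cp$ is dominated, every $\cp$-game with $\kappa<\infty$ has a Borel SPE.

ii) If $\cp$ is not dominated, there is a Borel surjection $s:E\to[0,1]$ such that, for every $1\le m<\infty$ and every $\Sigma^1_m$ set $A\subset(0,1]$:
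\begin{itemize}
\item[(a)] in some $\cp$-game with (A1) and $\kappa\le m+1$, every SPE satisfies $D^1\cap H_1=s^{-1}(A)$;
\item[(b)] in some $\cp$-game with (A1) and $\kappa=2m+3$, either the recursion breaks down or $\{\tau^{(m+3)}=1\}=\{s(\omega_1)\in A\}$.
\end{itemize}
\end{theorem}

Let $\cp_{\rm sym}$ be the set of symmetric laws on $[-1,1]$. This convex compact set describes a binomial martingale with unknown volatility in $[0,1]$.

\begin{theorem}\label{th4}
Let $1\le m<\infty$ and let $A\subset[0,1]$ be $\Sigma^1_m$. There is a $\cp_{\rm sym}$-game with (A1), $\kappa=m+8$ and $C^\infty$ pay-offs in which every SPE satisfies $(D^1\cup D^2)\cap H_1=\{e:e^2\in A\}$.
\end{theorem}

\begin{corollary}
i) The assertion that every game with $\kappa\le n$ has an SPE is provable for $n=2$. For $n=3$ it is independent of ZFC, if ZFC is consistent. For each $n\geq4$ it is equiconsistent with the existence of an inaccessible cardinal, and so is the assertion for $\kappa<\infty$.

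ii) The set $\cp$ is dominated if and only if every $\cp$-game with $\kappa\le2$ has a Borel SPE.

iii) Assume $\mathsf{V=L}$. If $\cp$ is not dominated, some $\cp$-game with $\kappa\le3$ has no SPE, and the recursion breaks down in some $\cp$-game with $\kappa=7$. Some $\cp_{\rm sym}$-game with $\kappa=10$ and $C^\infty$ pay-offs has no SPE.
\end{corollary}

\begin{proof}
Statement i) follows from Theorem \ref{th2} and (S1)--(S4). A Borel surjection $s$ has a u.m.\ right inverse, so $A$ is u.m.\ whenever $s^{-1}(A)$ is. By Souslin's theorem, $A$ is Borel whenever $s^{-1}(A)$ is. For ii), apply Theorem \ref{th3} to an analytic set which is not Borel. For iii), apply Theorems \ref{th3} and \ref{th4} to a non-measurable $\Sigma^1_2$ set.
\end{proof}

\begin{remark}
An SPE is required to be an equilibrium at every history. In a $\cp_{\rm sym}$-game each history has positive probability under some selector, so allowing a polar set of exceptions would not change Theorem \ref{th4}. We make no claim about randomised strategies.
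\end{remark}

\subsection{Construction of a Nash equilibrium point}

Assume (A4). We split date $k$ into the dates $Nk+j-1$, $1\le j\le N$, by inserting one-point spaces, and we reserve date $Nk+j-1$ for agent $j$. This reproduces the priority rule. After renumbering, each date $k$ has one owner $\iota(k)$, and agents stop only at their own dates. If the game ends at $k$, agent $i$ receives a pay-off $R^i_k$, with $R^i_\infty=\xi^i$.

Fix an agent $i$, whom we omit from the notation when possible. Set
\[
F_n=\xi\vee\sup\{R_k:k\geq n,\ \iota(k)=i\},\qquad
\Phi_kg=\begin{cases}R_k\vee\ce g&\text{if }\iota(k)=i,\\ R_k\wedge\ce g&\text{otherwise.}\end{cases}
\]
By (A4), $F_n\downarrow\xi$. Define $W^n_n(h)=\rho_h[F_n]$ on $H_n$, and $W^n_k=\Phi_kW^n_{k+1}$ for $k<n$. By Proposition \ref{pr:sel}, these functions are l.s.a.\ and $\ce W^{n+1}_{n+1}\le W^n_n$. Moreover, $R_n\le W^n_n$ if $\iota(n)=i$. Hence $W^{n+1}_n\le W^n_n$, and $W^n_k$ decreases in $n$ to an l.s.a.\ function $W_k$. Monotone convergence and an exchange of infima give
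\begin{equation}\label{eq:W}
\ce W_{k+1}=\inf_{n>k}\ce W^n_{k+1},\qquad W_k=\Phi_kW_{k+1}.
\end{equation}
Doing this for every agent, we define the stopping index
\[
\tau=\inf\big\{k:\ R^{\iota(k)}_k>\ce^{\iota(k)}W^{\iota(k)}_{k+1}\big\}.
\]

\begin{lemma}\label{le:low}
For each agent $i$ and each selector $p$ of this agent, we have $W_k\le\E^p_\emptyset[R_\tau\mid\cf_k]$ a.s.\ on $\{k\le\tau\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:W} and the definition of $\tau$, we have $W_k\le\ce W_{k+1}$ on $\{k<\tau\}$ and $W_k\le R_k$ on $\{\tau=k\}$, whoever owns $k$. Thus $(W_{k\wedge\tau})$ is a bounded $P^p_\emptyset$-submartingale. For $k\geq n$ we have $W_k\le W^k_k\le\E^p_\emptyset[F_n\mid\cf_k]$. Letting $k\to\infty$ and then $n\to\infty$ gives $\limsup_kW_k\le\xi$ a.s. So the limit of the submartingale is at most $R_\tau$.
\end{proof}

The strict inequality in the definition of $\tau$ leaves room for a threat of finite duration. On $\{\tau=k\}$, with $i=\iota(k)$, set
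\begin{align*}
\nu&=\min\{n>k:\ R^i_k>\ce^iW^{i,n}_{k+1}\},\\
\pi&=\inf\{l:\ k<l<\nu,\ \iota(l)\ne i,\ R^i_l\le\ce^iW^{i,\nu}_{l+1}\}.
\end{align*}
The number $\nu$ is finite by \eqref{eq:W}, and it is known at date $k$. Set $\pi=\infty$ on $\{\tau=\infty\}$. Let $\tau^*_j$ equal $\tau$ if $j$ owns $\tau$, $\pi$ if $j$ owns $\pi$, and $\infty$ otherwise. These are stopping indices, and their minimum is $\tau$.

\begin{proof}[Proof of Theorem \ref{th1}]
Let agent $i$ deviate from $(\tau_j^*)$ to $\sigma$, and let $\zeta$ be the new end of the game. Put $B=\{\tau<\sigma,\ \iota(\tau)=i\}$. Then $\zeta=\sigma$ on $\{\sigma<\tau\}$, $\zeta=\sigma\wedge\pi$ on $B$, and $\zeta=\tau$ elsewhere.

Fix a selector $p$ of agent $i$ and $\varepsilon>0$. We modify $p$ at the histories of length $l$ on which $\tau\le l$ and $\iota(\tau)=i$, using Proposition \ref{pr:sel}. If $\nu=n>l$, we use an $\varepsilon2^{-l}$-optimal selector for $\ce W^n_{l+1}$. If $\nu=n\le l$, we use a fixed selector which is $\varepsilon$-optimal for $\rho_h[F_n]$ at all $h\in H_n$. Let $\E'$ be the resulting expectation from the empty history. No transition before $\tau$ has changed, so $\E'[R_\tau]=\E^p_\emptyset[R_\tau]$.

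On $\{\sigma=k<\tau\}$, Lemma \ref{le:low} gives $R_\zeta=R_k\le W_k\le\E'[R_\tau\mid\cf_k]$.

Consider next the set $B\cap\{\tau=k,\nu=n\}\in\cf_k$. For $k<l<\zeta\wedge n$ we have $\ce W^n_{l+1}\le W^n_l$. This is clear if $\iota(l)=i$, and follows from $l<\pi$ otherwise. If $\zeta<n$, then $R_\zeta\le W^n_\zeta$, whether $\zeta=\sigma$ or $\zeta=\pi$. If $\zeta\geq n$, then $\zeta=\sigma$, so $R_\zeta\le F_n$ and $\E'[R_\zeta\mid\cf_n]\le W^n_n+\varepsilon$. Conditioning successively, we obtain on this set
\[
\E'[R_\zeta\mid\cf_k]\le\ce W^n_{k+1}+3\varepsilon\le R_\tau+3\varepsilon .
\]
Altogether, $\rho_\emptyset[R_\zeta]\le\E'[R_\zeta]\le\E^p_\emptyset[R_\tau]+3\varepsilon$. Taking the infimum over $p$ and $\varepsilon$ gives $\rho_\emptyset[R_\zeta]\le\rho_\emptyset[R_\tau]$.
\end{proof}

\subsection{Backward induction}

Let $\cs_0$ be the Borel $\sigma$-algebra, and $\cs_m$ the $\sigma$-algebra generated by $\Sigma^1_m$.

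\begin{proposition}\label{pr:suff}
A game has an SPE if $\kappa\le n$ and $\Sec(n-1)$ holds, where $n\ge 2$, or if $\kappa<\infty$ and $\Sec(\infty)$ holds. A $\cp$-game with $\cp$ dominated and $\kappa<\infty$ has a Borel SPE.
\end{proposition}

\begin{proof}
\emph{Step 1: one date.} For a bounded u.m.\ function $V:H\to\R^N$, we define $\Psi V$ as follows. At a terminal history, $\Psi V=(\xi^i)_i$. At a non-terminal $h$, start from $Z_{N+1}=(\ce^iV^i(h))_i$. For $j=N,\dots,1$, let agent $j$ stop if $X^j_{|h|}(h)\geq Z^j_{j+1}$. Set $Z_j=(R^{ij}_{|h|}(h))_i$ in this case, and $Z_j=Z_{j+1}$ otherwise. Finally, $\Psi V(h)=Z_1$.

These decisions are an equilibrium of the one-date game with continuation pay-off $Z_{N+1}$. Indeed, the decision of $j$ is irrelevant if an agent with smaller index stops, and otherwise $j$ receives the larger of the two available amounts.

\emph{Step 2: a fixed point.} If $\kappa\le n$, we solve $V=\Psi V$ backwards. By Proposition \ref{pr:int}, $V$ is $\cs_{n-k}$-measurable on $H_k$ for $1\le k\le n$. It is therefore u.m.\ under $\Sec(n-1)$.

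If $\kappa<\infty$, the non-terminal histories form a well-founded Borel tree. Its rank is countable, as is that of any analytic well-founded relation \cite[Theorem 31.1]{Ke}. Let $V^{(0)}$ equal $(\xi^i)_i$ at terminal histories and $0$ elsewhere, and let $V^{(\alpha+1)}=\Psi V^{(\alpha)}$. At a countable limit ordinal, take the coordinatewise $\limsup$ along an increasing cofinal sequence. Under $\Sec(\infty)$ all these functions are $\cs_\infty$-measurable, by Proposition \ref{pr:int}. By induction on the rank of $h$, the value $V^{(\alpha)}(h)$ is constant once $\alpha$ exceeds that rank. A fixed point $V$ is thus reached at a countable stage.

If $\cp$ is dominated, it contains a sequence $(q_j)$ which is dense in total variation. Then $\ce g(h)=\inf_j\int g(h,\cdot)\,dq_j$, and the same iteration gives a Borel fixed point.

In each case, let $D^j$ be the set of non-terminal histories at which agent $j$ stops in Step 1.

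\emph{Step 3: a nearly worst prior.} Fix $i$, a non-terminal $h$ and $\varepsilon>0$. We claim that some selector $p$ satisfies, for all $l\geq|h|$,
\begin{equation}\label{eq:near}
\int V^i(\omega^l,\cdot)\,dp(\omega^l)\le\ce^iV^i(\omega^l)+\varepsilon2^{-l}\qquad P^p_h\text{-a.s.}
\end{equation}
In the dominated case, take the first suitable $q_j$. In the other cases we proceed by induction on $l$. For $l=|h|$ there is a single choice to make. For $l>|h|$, the law $\mu$ of $\omega^l$ is already determined. Since $l\geq1$, Proposition \ref{pr:int} shows that the assumed section property applies to the sets
\[
\Big\{(h',q):\ h'\in H_l,\ q\in\cp^i(h'),\ \int V^i(h',\cdot)\,dq<r\Big\},\qquad r\in\mathbb Q.
\]
It gives Borel sections $g_r$, defined $\mu$-a.e.\ on $\{\ce^iV^i<r\}$. Enumerate $\mathbb Q$. At $h'$, use $g_r(h')$ for the first $r<\ce^iV^i(h')+\varepsilon2^{-l}$ for which it is defined. On the remaining $\mu$-null set, use a fixed selector. This proves the claim.

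\emph{Step 4: verification.} Start from $h$, and let $\zeta$ be the minimum of $\kappa$ and the end of the game. If all agents follow $(D^j)$, then $V^i=\ce^iV^i$ before $\zeta$, and $I^i=V^i(\omega^\zeta)$. So $V^i(\omega^{l\wedge\zeta})$ is a bounded submartingale under every selector, and $\rho^i_h[I^i]\geq V^i(h)$. If agent $i$ alone deviates, Step 1 gives $\ce^iV^i\le V^i$ before $\zeta$, and $I^i\le V^i(\omega^\zeta)$. By \eqref{eq:near}, $\rho^i_h[I^i]\le V^i(h)+2\varepsilon$. Hence no deviation is profitable.
\end{proof}

\subsection{Necessity of the section property}

Let $L=(0,1]$. A \emph{tree} will mean a non-empty Borel set $\ct$ of finite sequences in $L$ which is closed under initial segments and has no infinite branch. Its height is the supremum of the lengths of its elements. We define $Q\subset\ct$ by well-founded induction: $t\in Q$ if and only if no child $(t,y)$ belongs to $Q$. For $k\geq1$, we say that $\ct$ \emph{codes} $A\subset L^k$ if $\ct$ contains all sequences of length less than $k$ and $Q\cap L^k=A$. The next lemma is the usual description of quantifiers by games.

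\begin{lemma}\label{le:code}
Every $\Pi^1_m$ subset of $L^k$ is coded by a tree of height at most $k+m$. Every $\sigma$-projective subset of $L^k$ is coded by a tree.
\end{lemma}

\begin{proof}
A Borel set $A\subset L^k$ is coded by the union of $A$ and all shorter sequences. A tree which codes $A\subset L^{k+1}$ also codes $L^k\setminus\proj A$. Every non-empty Polish space is a Borel image of $L$, so projections along $L$ suffice. This gives the first assertion.

If $\ct_j$ codes $A_j\subset L^k$ for $j\geq1$, consider the tree made of all sequences of length at most $k$ and all $(x,1/j,t)$ with $x\in L^k$ and $(x,t)\in\ct_j$, where $t$ may be empty. It codes $L^k\setminus\bigcup_jA_j$. So coded sets are closed under complements, countable unions and projections. Consequently, the subsets of Polish spaces whose Borel preimages in the spaces $L^k$ are all coded have the closure properties which define $\Sigma^1_\infty$.
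\end{proof}

Take two agents and $E_k=E$. Suppose that $s:E\to[0,1]$ is Borel, that $0<\delta\le1$, and that:
\begin{itemize}
\item[(C)] for each $y\in[0,1]$, some $q_y$ with $q_y(s=y)\geq\delta$ belongs to $\cp^i(h)$ for both agents and all $h\ne\emptyset$.
\end{itemize}
We write $y_k=s(\omega_k)$ and $y^k=(y_1,\dots,y_k)$.

To a tree $\ct$ we associate a war of attrition $G(\ct)$. Let $\lambda=\min\{k:y^k\notin\ct\}$ and $d=2/\delta^2$. Agent 1 owns the odd dates, and agent 2 the even dates other than $0$. Set $\xi^i=-d$ if $i$ owns $\lambda$, and $\xi^i=0$ otherwise. In general we take $\kappa=\lambda$. When $\ct$ is given with height at most $n$, we take $\kappa=\lambda\wedge n$; then $\lambda\le n+1$, so $\xi^i$ is still known at date $\kappa$. For $k<\kappa$, set
\[
Y^i_k=0,\qquad X^i_k=\begin{cases}-1&\text{if $i$ owns $k$},\\-d-1&\text{otherwise.}\end{cases}
\]
From $\kappa$ on, the pay-offs are given by (A2). Condition (A1) holds.

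\begin{lemma}\label{le:war}
In any SPE of $G(\ct)$, agents stop only at dates they own. At a non-terminal history of length $k\geq1$, the owner stops if and only if $y^k\notin Q$.
\end{lemma}

\begin{proof}
Never stopping guarantees at least $-d$, so a non-owner is never responsible for stopping. If a non-owner stopped together with a responsible owner, the owner would get $0$ instead of $-1$ by not stopping. This proves the first assertion. We prove the second by induction on the rank of $y^k$ in $\ct$.

Suppose that $y^k\in Q$. If $y^{k+1}\notin\ct$, the opponent owns $\lambda$. Otherwise $y^{k+1}\in\ct\setminus Q$. This sequence has a child in $\ct$, so the history is non-terminal and the opponent stops. In both cases the owner of $k$ gets $0$ by never stopping. Hence the owner does not stop at $k$.

Suppose that $y^k\notin Q$, and choose $y$ with $(y^k,y)\in Q$. Under the transitions $q_y$ and then $q_0$, the event $\{y_{k+1}=y,\ y_{k+2}=0\}$ has probability at least $\delta^2$. On this event nobody stops at $k+1$, and $\lambda=k+2$. All pay-offs are non-positive. So if the owner did not stop at $k$, the owner's evaluation would be at most $-\delta^2d=-2<-1$.
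\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Sufficiency is Proposition \ref{pr:suff}. For necessity, assume that an SPE exists in all games with (A1), common priors and $\kappa\le n$ (resp.\ $\kappa<\infty$).

Every Polish space is Borel isomorphic to a Borel subset of $L$, and a $\Sigma^1_{n-1}$ subset of $Z\times Z'$ is the projection of a $\Pi^1_{n-2}$ subset of $Z\times Z'\times\N^\N$. It is therefore enough to prove the section property for $\mu\in\Prob(L)$ and a set $A\subset L^2$ which is $\Pi^1_{n-2}$ (resp.\ $\sigma$-projective). By Lemma \ref{le:code}, $A$ is coded by a tree $\ct$, of height at most $n$ in the first case.

Take $E=[0,1]$, $s(e)=e$ and $\delta=1$. Let $\cp^i(\emptyset)=\{\mu\}$, and $\cp^i(h)=\Prob(E)$ for $h\neq\emptyset$. By Lemma \ref{le:war}, an SPE of $G(\ct)$ satisfies $D^1\cap H_1=\proj A$. So $\proj A$ is u.m. The set $A$ is u.m.\ too: it is Borel if $n=2$, and equals $(\ct\cap L^2)\setminus D^2$ otherwise.

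The Borel sets over which $A$ has a Borel section are closed under countable unions. Let $B_0$ be one of maximal $\mu$-measure. Suppose that $(\proj A)\setminus B_0$ contains a Borel set $B_1$ with $\mu(B_1)>0$. Replace the initial prior by $\mu(\cdot\mid B_1)$, and take an SPE of this new game. Agent 1 stops a.s.\ at date $1$, and has evaluation $-1$ at the empty history. By never stopping, agent 1 would get $0$ unless $y^2\in A$, because in all other cases either $\lambda=2$ or agent 2 stops at date $2$. This deviation is not profitable, so $P^p_\emptyset(y^2\in A)>0$ for some selector $p$.

By inner regularity, there is a compact set $K\subset A\cap(B_1\times L)$ with $P^p_\emptyset(y^2\in K)>0$. Then $\mu(\proj K)>0$, and $x\mapsto\min\{y:(x,y)\in K\}$ is a Borel section over $\proj K$. This contradicts the choice of $B_0$. Hence $(\proj A)\setminus B_0$ is $\mu$-null.
\end{proof}

\begin{remark}
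The condition $\kappa<\infty$ cannot be replaced by (A4), as a variant of an example of \cite{SV} shows. Take a deterministic game with $\kappa=\infty$ and $\xi=(0,0)$. A stop by agent 1 at an odd date pays $(-1,2)$. A stop by agent 2 at an even date $k\geq2$ pays $(-2,1/k)$. Other stops pay $-3$ to the responsible agent and $2$ to the opponent, and are excluded as in Lemma \ref{le:war}. In an SPE, if agent 2 stops at $k$, then agent 1 stops at $k-1$, so agent 2 does not stop before $k$. Thus agent 2 never stops after some date. After that date agent 1 never stops either, and agent 2 gains by stopping. So there is no SPE, although (A1)--(A4) hold.
\end{remark}

\subsection{A fixed set of priors}

\begin{proof}[Proof of Theorem \ref{th3}]
Statement i) is part of Proposition \ref{pr:suff}. If $\cp$ is not dominated, Proposition \ref{pr:nondom} provides $s$ and $\delta$ satisfying (C). For (a), write $A=\proj A'$ with $A'\subset L^2$ in $\Pi^1_{m-1}$. Code $A'$ by a tree of height at most $m+1$, and apply Lemma \ref{le:war}.

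We turn to (b). Let $n=m+1$. Choose sets $S_b\subset[0,1]^b$, $1\le b\le n$, such that $S_1=A$, $S_n$ is Borel, and
\begin{equation}\label{eq:S}
S_b=\proj\big([0,1]^{b+1}\setminus S_{b+1}\big),\qquad 1\le b\le m.
\end{equation}
Block $b$ consists of the dates $2b-1$ and $2b$. It is owned by agent 1 if $n-b$ is even, and by agent 2 otherwise. Put
\[
z^b=(y_1,y_3,\dots,y_{2b-1}),\qquad G_b=\{y_{2a}=0\text{ for some }1\le a\le b\},
\]
with $G_0=\emptyset$. Let $d=3/\delta^3$, $c_k=1+1/k$ and $\kappa=2n+1$.

The owner of block $b$ has $X_{2b-1}=-c_{2b-1}$ off $G_{b-1}$, and $X_{2b}=-c_{2b}$ on $G_b$. The opponent has $Y_{2b}=-d$ on $G_b$. In all other cases before $\kappa$, we set $X^i_k=-d-1$ and $Y^i_k=0$. Finally, $\xi^1=-d$ on $G_n\cup\{z^n\in S_n\}$, $\xi^1=0$ elsewhere, and $\xi^2=0$. Condition (A1) holds, and all pay-offs are non-positive.

Suppose that the recursion does not break down. Write $\sigma_b=\tau^{(n-b+3)}$, so that $\sigma_{n+1}=\sigma_{n+2}=\kappa$. We show by downward induction on $b\le n$ that $\sigma_b\geq2b-1$ and
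\begin{equation}\label{eq:claim}
\{\sigma_b=2b-1\}=\{z^b\in S_b\}\setminus G_{b-1},\qquad
\{\sigma_b=2b\}=G_b\setminus\{\sigma_b=2b-1\}.
\end{equation}
The case $b=1$ is the desired conclusion.

The index $\sigma_b$ is computed by the owner $i$ of block $b$, who faces $\sigma=\sigma_{b+1}>2b$. We first note two facts.
\begin{itemize}
\item[($\alpha$)] Off $G_b\cup\{z^b\in S_b\}$, we have $Y^i_\sigma=0$.
\item[($\beta$)] From a history of length $2b$ in $G_b\cup\{z^b\in S_b\}$, some transitions depending only on $z^b$ give probability at least $\delta^2$ to an event on which any index $\tau>2b$ pays at most $-d$.
\end{itemize}
For $b=n$, both follow from the definition of $\xi^1$. For $b<n$, we use \eqref{eq:S} and the induction hypothesis. In case ($\alpha$) they give $\sigma=2b+1$. In case ($\beta$), choose $y$ with $(z^b,y)\notin S_{b+1}$ if $z^b\in S_b$, and any $y$ otherwise. Use $q_y$ and then $q_0$. On $\{y_{2b+1}=y,\ y_{2b+2}=0\}$ we have $\sigma=2b+2$ and $Y^i_\sigma=-d$, while $X^i_{2b+1}=-d-1$.

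We now compare $V_k$ from \eqref{eq:rec} with $X^i_k$, for $k\le2b$.
\begin{itemize}
\item Where $X^i_k=-d-1$, never stopping is better, so $V_k>X^i_k$.
\item Let $k<2b-1$. Stopping at $2b-1$ off $G_{b-1}$, and at $2b$ on $G_{b-1}$, pays at least $-c_{2b-1}$. So $V_k>X^i_k$.
\item Let $k=2b$, on $G_b$. By ($\beta$), any later index is evaluated at most at $-\delta^2d\le-3$. So $V_k=X^i_k$.
\item Let $k=2b-1$, off $G_{b-1}$, with $z^b\in S_b$. Use $q_1$ and then the transitions in ($\beta$). On $\{y_{2b}=1\}$, stopping at $2b$ pays $-d-1$. Any index $\tau>k$ is thus evaluated at most at $-\delta^3d=-3$. So $V_k=X^i_k$.
\item Let $k=2b-1$, off $G_{b-1}$, with $z^b\notin S_b$. By ($\alpha$), stopping at $2b$ on $G_b$ and never elsewhere pays at least $-c_{2b}$. So $V_k>X^i_k$.
\end{itemize}
Hence $\tilde\tau\geq2b-1$, and $\tilde\tau$ satisfies \eqref{eq:claim} in place of $\sigma_b$. Both $\sigma_{b+1}$ and $\sigma_{b+2}$ exceed $2b$. Therefore $\sigma_b=\tilde\tau$ on $\{\tilde\tau\le2b\}$, and $\sigma_b>2b$ elsewhere. This completes the induction.
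\end{proof}

\subsection{Smooth pay-offs}

With continuous pay-offs, an agent may be indifferent on the boundary of a stopping region. The last dates of the following game produce a prescribed discontinuous evaluation however such ties are resolved.

\begin{proof}[Proof of Theorem \ref{th4}]
Let $r=m+2$. Every analytic subset of $[0,1]^m$ is the projection of a $G_\delta$ subset of $[0,1]^{m+1}$. So we can choose $S_1=A,\dots,S_{r-1}$ satisfying \eqref{eq:S}, with $S_{r-1}=\bigcup_{j\geq1}K_j$ and each $K_j$ compact. Let $u:\R^r\to[0,1/2]$ be a $C^\infty$ function whose zero set is the compact set
\[
\big([0,1]^{r-1}\times\{0\}\big)\cup\bigcup_{j\ge1}\big(K_j\times\{1/j\}\big),
\]
and let $v(z)=z_r/2$. On $[0,1]^r$, $u>0$ implies $v>0$, and $\proj\{u=0<v\}=S_{r-1}$.

Let $\psi:\R\to[0,1]$ be $C^\infty$ and positive exactly on $(0,\infty)$. Put $z^k=(\omega_1^2,\dots,\omega_k^2)$, evaluate $u$ and $v$ at $z^r$, and set
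\[
w=u\,\psi(\omega_{r+2})+v\,\psi(-\omega_{r+2})\in[0,1/2],\qquad
\varphi=(\omega_{r+4}-w)(\omega_{r+4}-2w).
\]
Take $\kappa=r+6$ and $(\xi^1,\xi^2)=(\varphi-16,-3)$. The dates $1,\dots,r+5$ are owned alternately, agent 2 owning $r$. A stop by the owner at $k<r$ pays $-k/r$ to the owner and $0$ to the opponent. Later stops by the owner pay as follows.
\[
\begin{array}{l|cccccc}
\text{date}&r&r+1&r+2&r+3&r+4&r+5\\\hline
\text{owner}&2&1&2&1&2&1\\
\text{pay-off of agent 1}&0&-6&0&-12&0&-16\\
\text{pay-off of agent 2}&-4&-5&-3&-6&-2&-1
\end{array}
\]
Any other stop before $\kappa$ pays $-20$ to the responsible agent and $0$ to the opponent. The pay-offs are smooth and satisfy (A1).

Consider an SPE. As in Lemma \ref{le:war}, only owners stop. Let $U^i_k$ be the equilibrium evaluation of agent $i$ at date $k$. If nobody stops at $h\in H_k$ and the equilibrium is followed afterwards, the evaluation is
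\[
C^i_k(h)=\inf_{0\le e\le1}\tfrac12\big(U^i_{k+1}(h,e)+U^i_{k+1}(h,-e)\big).
\]
Indeed, this is a lower bound because the priors are symmetric. It is approached by using the uniform law on $\{e,-e\}$ and pasting at most two selectors. The owner $i$ stops where $X^i_k>C^i_k$, and continues where $X^i_k<C^i_k$. We argue backwards, noting that $U^2_k\le-1$ for $k\geq r$.

\emph{Dates $r+5$ and $r+4$.} If $\varphi>0$, agent 1 continues at $r+5$, so agent 2 stops at $r+4$ and $U^1_{r+4}=0$. If $\varphi<0$, agent 1 stops, so agent 2 continues and $U^1_{r+4}=-16$. If $\varphi=0$, then $U^1_{r+5}=-16$, so $U^1_{r+4}\in\{0,-16\}$. In all cases $U^2_{r+4}\geq-2$.

\emph{Date $r+3$.} If $w>0$, then $\varphi>0$ for $\omega_{r+4}\le0$, and $\varphi<0$ for $\omega_{r+4}\in(w,2w)$. Hence $C^1_{r+3}=-8$. If $w=0$, then $\varphi>0$ unless $\omega_{r+4}=0$, so $C^1_{r+3}\in\{0,-16\}$. Agent 1 stops exactly when $C^1_{r+3}=-16$.

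\emph{Date $r+2$.} Suppose that agent 1 stops for some value of $\omega_{r+3}$. Then $w=0$ and $C^2_{r+2}\le(-6-1)/2<-3$, so agent 2 stops. Otherwise $C^2_{r+2}\geq-2$, and agent 2 continues. In both cases
\[
U^1_{r+2}=-8\cdot\one_{\{w>0\}},\qquad U^2_{r+2}\geq-3.
\]

\emph{Dates $r+1$ and $r$.} We get $C^1_{r+1}=-4(\one_{\{u>0\}}+\one_{\{v>0\}})$. So agent 1 stops at $r+1$ exactly when $u>0$. Then $C^2_r=-5$ if $u>0$, and $C^2_r\geq-3$ if $u=0$. So agent 2 stops at $r$ exactly when $u>0$, and
\[
U^1_r=-4\cdot\one_{\{u=0<v\}}.
\]

\emph{Dates $1\le k<r$.} We claim that the owner stops exactly when $z^k\in S_k$, and that otherwise the opponent's evaluation is at most $-(k+1)/r$. For $k=r-1$ this follows from $C^1_{r-1}=-4\cdot\one_{S_{r-1}}(z^{r-1})$ and $U^2_r\le-1$. Assume the claim for $k+1$, and let $i$ own $k$. If $z^k\in S_k$, then $(z^k,e^2)\notin S_{k+1}$ for some $e$. Hence $C^i_k\le-(k+2)/r$, and $i$ stops. If $z^k\notin S_k$, the opponent stops at $k+1$ in every scenario. Then $C^i_k=0$, agent $i$ continues, and the opponent gets $-(k+1)/r$.

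The case $k=1$ proves the theorem.
\end{proof}

\section{Appendix}

In the first two propositions we fix an agent. The first one is standard.

\begin{proposition}[Selection]\label{pr:sel}
Let $\varepsilon>0$.

i) If $g$ is bounded and l.s.a.\ on $H_{k+1}$, then $\ce g$ is l.s.a., and some selector satisfies $\int g(h,\cdot)\,dp(h)\le\ce g(h)+\varepsilon$ on $H_k$.

ii) If $f$ is bounded and Borel on $\Omega$, then $g(h)=\rho_h[f]$ is l.s.a.\ and $\ce g\le g$. For each $n$, some selector satisfies $\E^p_h[f]\le g(h)+\varepsilon$ on $H_n$.
\end{proposition}

\begin{proof}
We use \cite[Propositions 7.47, 7.48, 7.50]{BS}: integration against a Borel kernel preserves l.s.a.\ functions, and the infimum of an l.s.a.\ function over the sections of an analytic set is l.s.a.\ and admits u.m.\ $\varepsilon$-optimal selections. This gives i).

For ii), let $q(P,h')$ be jointly Borel and such that $q(P,\omega^l)$ is a conditional law of $\omega_{l+1}$ given $\omega^l$ under $P\in\Prob(\Omega)$ \cite[Proposition 7.27]{BS}. Let $\mathcal G$ be the set of $(h,P)\in H_n\times\Prob(\Omega)$ such that, $P$-a.s., $\omega^n=h$ and $q(P,\omega^l)\in\cp(\omega^l)$ for all $l\geq n$. This set is analytic by the first fact quoted, and it contains all the pairs $(h,P^p_h)$.

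Conversely, let $h\mapsto P_h$ be a u.m.\ selection of $\mathcal G$. For $h'$ extending $h\in H_n$, put $p(h')=q(P_h,h')$ if this belongs to $\cp(h')$. Use a fixed selector in all other cases. Then $P^p_h=P_h$ for every $h\in H_n$. A u.m.\ selection can be prescribed at one point, so $g(h)=\inf\{\int f\,dP:(h,P)\in\mathcal G\}$, and the second fact quoted applies. Finally, $\E^p_h[f]=\int\E^p_{(h,e)}[f]\,p(h)(de)\geq\ce g(h)$ for every $p$.
\end{proof}

\begin{proposition}[Integration]\label{pr:int}
Let $0\le m\le\infty$, and assume $\Sec(m)$ if $m\geq1$. If $g$ is bounded and $\cs_m$-measurable on $H_{k+1}$, then the sets
\[
\Big\{(h,q):\ h\in H_k,\ q\in\cp(h),\ \int g(h,\cdot)\,dq<r\Big\}
\]
are $\Sigma^1_{m+1}$, and $\ce g$ is $\cs_{m+1}$-measurable. Here $\infty\pm1=\infty$.
\end{proposition}

\begin{proof}
Since $\cs_m\subset\Sigma^1_{m+1}$, it suffices to show that $(h,q)\mapsto\int g(h,\cdot)\,dq$ is $\cs_m$-measurable. This is classical for $m=0$. For $m\geq1$, the monotone class theorem reduces the problem to $g=\one_A$ with $A\in\Sigma^1_m$. The case $m=1$ is \cite[Proposition 7.48]{BS}.

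For $m\geq2$, write $A=\proj B$, where $B\subset H_k\times E_{k+1}\times\N^\N$ is $\Pi^1_{m-1}$ (with $\Pi^1_\infty=\Sigma^1_\infty$). Denote sections at $h$ by $A_h$ and $B_h$. Apply $\Sec(m)$ to $B_h$ and $q$, and then inner regularity to the image of $q$ on the resulting graph. This shows that $q(A_h)>r$ if and only if there is a compact set $K\subset E_{k+1}\times\N^\N$ with
\[
K\subset B_h\quad\text{and}\quad q(\proj K)>r.
\]
The compact sets form a Polish space. The first condition is $\Pi^1_{m-1}$ in $(h,K)$, and the second is Borel in $(q,K)$. Hence $\{(h,q):q(A_h)>r\}$ is $\Sigma^1_m$.
\end{proof}

The last result is a variant of the perfect set constructions for orthogonal measures (cf.\ \cite{BM}).

\begin{proposition}[Non-dominated sets]\label{pr:nondom}
Let $\cp\subset\Prob(E)$ be analytic and not dominated. There are $\delta>0$ and a Borel map $s:E\to[0,1]$ such that, for each $y\in[0,1]$, some $q_y\in\cp$ satisfies $q_y(s=y)\geq\delta$.
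\end{proposition}

\begin{proof}
No countable mixture dominates $\cp$. So for each countable ordinal $\alpha$ we can choose $q_\alpha\in\cp$ and a Borel set $A_\alpha$ with $q_\alpha(A_\alpha)>0$ and $q_\beta(A_\alpha)=0$ for all $\beta<\alpha$. For some $\delta>0$, uncountably many $\alpha$ satisfy $q_\alpha(A_\alpha)\geq\delta$. The corresponding measures $q_\alpha(\cdot\mid A_\alpha)$ are pairwise singular, and they belong to the analytic set
\[
\mathcal M=\{\mu\in\Prob(E):\ \delta\mu\le q\text{ for some }q\in\cp\}.
\]
Let $\phi:\N^\N\to\mathcal M$ be a continuous surjection. Choose one preimage of each of these measures. The resulting uncountable set has a non-empty subset $U$ without isolated points.

For $t\in\{0,1\}^n$, $n\geq1$, we construct open sets $B_t\subset\N^\N$ and $O_t\subset E$ with the following properties. The set $B_t$ meets $U$, has diameter at most $2^{-n}$, and has its closure inside its predecessor, where $B_\emptyset=\N^\N$. For fixed $n$ the sets $O_t$ are pairwise disjoint, and
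\[
\phi(a)(O_t)>1-2^{-n}\qquad\text{for all }a\in B_t.
\]
To obtain generation $n$, pick $2^n$ distinct points of $U$, two in each set of the previous generation. Their images are pairwise singular, so they give mass greater than $1-2^{-n}$ to pairwise disjoint compact sets. Take disjoint open neighbourhoods $O_t$ of these compact sets. The map $a\mapsto\phi(a)(O_t)$ is lower semicontinuous, so small balls $B_t$ around the chosen points have the required properties.

Let $s_n=\sum_{j\le n}t_j2^{-j}$ on $O_t$ for $t\in\{0,1\}^n$, and $s_n=0$ elsewhere. Set $s=\limsup_ns_n$. Given $y=\sum_jx_j2^{-j}$ with $x_j\in\{0,1\}$, let $a$ be the point of $\bigcap_nB_{(x_1,\dots,x_n)}$. By the Borel--Cantelli lemma, $\phi(a)$-almost every point lies in $O_{(x_1,\dots,x_n)}$ for all large $n$. Thus $\phi(a)(s=y)=1$, and any $q_y\in\cp$ with $\delta\phi(a)\le q_y$ is suitable.
\end{proof}

\end{document}
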